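\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\klat}{\kappa_{\rm lat}}
\newcommand{\keff}{\kappa_{\rm eff}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dv}{div}

\title{Latent Shrinkage and the Limits of Large-Signal Robustness\\ for Ratio-Generated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the large-signal theory of Kulkarni, DasGupta and Vidakovic for ratio-generated priors $X/Y$ extends when no tail condition is placed on the numerator. The likelihood is Gaussian with known variance, $X$ is spherically symmetric, and the latent factor $Y^2/(1+Y^2)$ has a Beta distribution. At a fixed global scale, an exact identity ties latent to effective shrinkage, and the posterior mean is robust for every numerator. For a Cauchy denominator we characterize all latent shrinkage profiles. Robustness can fail when the global scale is learned, and the latent profile decides when. Take a Cauchy denominator, a bounded numerator density, a half-Cauchy global scale, and $n\geq2s-2$ observations, $s\geq2$. The maximum risk of the posterior mean over $s$-sparse means is then finite if and only if $\bar\kappa<s/(2s-2)$, where $\bar\kappa$ is the largest long-run average of the profile. Numerators with tail probability $O(1/x)$ always meet this condition, and that bound cannot be relaxed by any factor tending to infinity. In particular, we construct a normal scale mixture with exact ${\rm Beta}(1/2,1/2)$ geometry, and with tails between those of the horseshoe and Cauchy/Cauchy priors, whose risk in this hierarchy is unbounded already for two observations.
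\end{abstract}

\section{Introduction}
\label{sec:intro}

A shrinkage prior for sparse data should suppress noise and leave large signals nearly intact. We study the second requirement in the normal means model
\begin{equation}
D_i\mid\theta_i\sim N_p(\theta_i,I_p),\qquad i=1,\ldots,n,
\label{eq:model}
\end{equation}
with independent observations and the global--local hierarchy
\begin{equation}
\Theta_i=\tau X_i/Y_i,\qquad \tau\sim C^+(0,1).
\label{eq:hierarchy}
\end{equation}
The $X_i$ are copies of a numerator $X\in\R^p$, the $Y_i$ are copies of a scalar denominator $Y$, the global scale $\tau$ is half-Cauchy, and all these variables are independent. For $p=1$, a normal numerator and a Cauchy denominator give the horseshoe of \citet{CPS}.

\citet{KDV} introduced the general class of ratio-generated priors $X/Y$ and analyzed it at a fixed scale. They proved that the posterior mean approaches a large observation when the prior is spherical with a smoothly regularly varying tail. They also attached to the denominator a latent shrinkage factor $\kappa_Y=Y^2/(1+Y^2)$. Its posterior expectation decays quadratically under a moment condition on $X$, but only logarithmically for their Cauchy/Cauchy prior. We ask what else the latent factor can do, whether it matters for estimation, and how much freedom in the numerator is compatible with robustness.

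Fixed-scale robustness goes back to \citet{Dawid} and \citet{PS}. For a deterministic scale, \citet{PSS} obtain sparse contraction rates under conditions that use a doubling property in place of regular variation, and \citet{Han} compares regularly varying priors to higher order. For a learned scale, \citet{PSV} and \citet{Wakayama} treat the horseshoe. \citet{Song} allows any unimodal density whose tail lies between two multiples of a power, with either a bound on the signals or a lower cutoff on $\tau$. The influence of outliers on a scale parameter is studied by \citet{AO} under regular variation and by \citet{Desgagne} under its logarithmic analogue. To our knowledge, no necessary and sufficient condition for bounded risk in \eqref{eq:hierarchy} is available for numerators with arbitrary tails.

Throughout, $X$ is spherically symmetric and $\kappa_Y$ has a Beta distribution. Our first contribution is an exact identity between latent shrinkage and the posterior mean. We also show that, for these denominators, fixed-scale robustness needs no tail assumption, and we find the exact moment condition for quadratic latent decay.

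Second, for a Cauchy denominator we describe all possible latent profiles. Every regularly varying rate of decay with index in $(-2,0]$ occurs, and the latent factor can even oscillate between zero and one.

Third, we give a threshold for finite risk when the scale is learned. It holds for bounded numerator densities and for denominators that produce a singularity at the origin, and it is exact once $n$ is large enough relative to the sparsity. Beyond the threshold, a fixed number of large observations can drive all other estimates to zero, however many there are.

Fourth, we show that the Cauchy numerator marks the limit of what a tail bound can guarantee with a Cauchy denominator. Relaxing its tail by any divergent factor admits priors with unbounded risk.

Section~\ref{sec:benchmark} fixes notation and recalls the known results. Section~\ref{sec:fixed} treats a fixed scale, and Section~\ref{sec:range} characterizes the latent profiles. Section~\ref{sec:learned} gives the threshold, Section~\ref{sec:examples} constructs the examples, and Section~\ref{sec:discussion} concludes. Longer proofs are in the Appendix.

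\section{The Fixed-Scale Benchmark}
\label{sec:benchmark}

Let $\Theta=X/Y$, where $X$ is spherically symmetric and $A=\norm X>0$ almost surely. A density for $X$ is assumed only where stated. Suppose that
$$
\kappa_Y\sim{\rm Beta}(\beta/2,\alpha/2),\qquad \alpha,\beta>0.
$$
In the terminology of \citet{KDV}, $\alpha$ is the origin index of the denominator and $\beta$ is its tail index. The Cauchy denominator has $\alpha=\beta=1$.

For one observation $D\mid\Theta\sim N_p(\Theta,I_p)$, let $\pi$ be the prior density, $\phi$ the standard normal density, and $m=\phi*\pi$. Define the posterior mean and the effective and latent shrinkage by
$$
\delta(d)=E(\Theta\mid D=d)=\{1-\keff(d)\}d,
\qquad
\klat(d)=E(\kappa_Y\mid D=d).
$$
Theorem~5 of \citet{KDV} gives $\norm d^2\keff(d)\to p+\beta$ when $\pi$ is smoothly regularly varying with index $-p-\beta$. For $p=1$, their Theorem~7 gives $d^2\klat(d)\to EA^{\beta+2}/EA^\beta$ when $A$ has a finite moment of some order above $\beta+2$. For the Cauchy/Cauchy prior they obtain $\klat(d)\sim1/\log\norm d^2$.

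We work on a logarithmic scale. Put $W=-\log|Y|$ and $\kappa(w)=(1+e^{2w})^{-1}$, so that $\kappa_Y=\kappa(W)$. The density $\rho$ of $W$ satisfies
\begin{equation}
\rho(w)\propto\kappa(w)^{\beta/2}\{1-\kappa(w)\}^{\alpha/2}
\asymp\min(e^{\alpha w},e^{-\beta w}),
\qquad
\rho'/\rho=(\alpha+\beta)\kappa-\beta.
\label{eq:rho}
\end{equation}
The density of $\log\norm\Theta$ is $\ell(v)=E\rho(v-\log A)$, and we write $G$ for its distribution function. Thus $\pi(\theta)=\ell(\log\norm\theta)/(\omega\norm\theta^p)$, where $\omega$ is the area of the unit sphere. We call
$$
k(v)=E(\kappa_Y\mid\log\norm\Theta=v)
=E\{(\kappa\rho)(v-\log A)\}/\ell(v)
$$
the \emph{latent profile}. Explicitly,
\begin{equation}
k(\log r)=
\frac{r^{-2}E\{A^{\beta+2}(1+A^2/r^2)^{-(\alpha+\beta)/2-1}\}}
{E\{A^{\beta}(1+A^2/r^2)^{-(\alpha+\beta)/2}\}}.
\label{eq:kformula}
\end{equation}
The logarithmic derivative of $\kappa\rho$ lies in $(-\beta-2,\alpha)$, so differentiation under the expectation gives
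\begin{equation}
\ell'/\ell=(\alpha+\beta)k-\beta\in(-\beta,\alpha),
\qquad |k'/k|\leq\alpha+\beta+2.
\label{eq:slope}
\end{equation}
For the Cauchy/Cauchy prior, the first relation is implicit in two formulas of \citet[Section~7]{KDV}.

\section{Latent and Effective Shrinkage for Arbitrary Numerators}
\label{sec:fixed}

The bounds in \eqref{eq:slope} do not involve the numerator. They lead to posterior estimates with the same uniformity, which we shall need when the scale is learned. Write $\br d=\max(1,\norm d)$. Split $m(d)=a(d)+g(d)$ into the integrals over $\norm\theta\leq1$ and $\norm\theta>1$, and put
$$
\epsilon(d)=a(d)/m(d),\qquad Q=1+G(0)/\ell(0).
$$

\begin{lemma}[Bounds uniform in the numerator]
\label{lem:uniform}
With constants depending only on $p,\alpha,\beta$,
\begin{gather}
e^{-1/2}G(0)\phi(d)\leq a(d)\leq G(0)e^{\norm d}\phi(d),
\qquad
g(d)\asymp\br d^{-p}\ell(\log\br d),
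\label{eq:ag}\\
\norm{\delta(d)-d}\leq C\{\br d^{-1}+\br d\,\epsilon(d)\},
\qquad
\epsilon(d)\leq CQe^{-\norm d^2/4},
\label{eq:correction}
\end{gather}
and, for $\norm d\geq2$,
\begin{equation}
\delta(d)-d=-\{p+\beta-(\alpha+\beta)k(\log\norm d)\}\frac d{\norm d^2}
+O\{\norm d^{-2}+\norm d\,\epsilon(d)\}.
\label{eq:expansion}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:uniform}. Since $\epsilon\leq1$, the bounds \eqref{eq:correction} imply
\begin{equation}
\norm{\delta(d)-d}^2\leq C\min\{\br d^2,\,1+\log Q\}.
\label{eq:logQ}
\end{equation}

\begin{theorem}[Balance of latent and effective shrinkage]
\label{thm:balance}
For every spherically symmetric numerator and every $d$,
\begin{equation}
(\alpha+\beta)\klat(d)=\beta+\dv\delta(d)-\delta(d)^\top\{d-\delta(d)\}.
\label{eq:identity}
\end{equation}
As $\norm d\to\infty$, we have $\klat(d)\sim k(\log\norm d)$ and
\begin{equation}
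\norm d^2\keff(d)+(\alpha+\beta)\klat(d)\longrightarrow p+\beta.
\label{eq:balance}
\end{equation}
In particular, $\delta(d)-d=O(\norm d^{-1})$, and the quadratic risk of $\delta$ is bounded and tends to $p$ as $\norm\theta\to\infty$.
\end{theorem}

\begin{proof}
By symmetry we may take $\Theta=Xe^W$. For fixed $X$, the function $w\mapsto\rho(w)\phi(d-Xe^w)$ vanishes at both ends of the line. With $\theta=Xe^w$, its derivative is
$$
\{(\alpha+\beta)\kappa(w)-\beta+\theta^\top(d-\theta)\}\rho(w)\phi(d-\theta),
$$
which is bounded by a multiple of $\rho(w)$, uniformly in $X$. Integrating over $w$ and $X$ gives
$$
(\alpha+\beta)\klat(d)=\beta-E\{\Theta^\top(d-\Theta)\mid D=d\}.
$$
The Jacobian of $\delta$ is the posterior covariance matrix, and \eqref{eq:identity} follows.

Next, $\klat(d)=E\{k(\log\norm\Theta)\mid D=d\}$. Let $r=\norm d$ and $u=\Theta-d$. On $\norm\Theta>1$, \eqref{eq:slope} shows that $k(\log\norm\Theta)/k(\log r)$ is bounded by a power of $1+\norm u$ and tends to one for fixed $u$. The bound \eqref{eq:slab} on the conditional density of $u$ allows dominated convergence. The event $\norm\Theta\leq1$ has posterior probability $O(e^{-r^2/4})$, which is negligible because $k(\log r)\geq k(0)r^{-\alpha-\beta-2}$. Hence $\klat(d)\sim k(\log r)$, and \eqref{eq:expansion} gives \eqref{eq:balance}. Finally, $\delta(d)-d$ is bounded and vanishes at infinity, so the risk statement follows by dominated convergence.
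\end{proof}

The integration by parts is Fisher's identity for a scale parameter: $\beta-(\alpha+\beta)\klat(d)$ is the score for $\log\tau$ at $\tau=1$. An observation with large latent shrinkage therefore favors a smaller global scale, even if the observation is itself very large.

\begin{proposition}[Fastest latent decay]
\label{prop:fast}
As $\norm d\to\infty$, $\norm d^2\klat(d)$ tends to $EA^{\beta+2}/EA^\beta$ if $EA^{\beta+2}<\infty$, and to infinity otherwise.
\end{proposition}

\begin{proof}
It suffices to consider $r^2k(\log r)$. If $EA^\beta<\infty$, apply monotone convergence to both expectations in \eqref{eq:kformula}. Otherwise, view $r^2k(\log r)$ as the mean of $A^2/(1+A^2/r^2)$ under the law of $A$ tilted by $A^\beta(1+A^2/r^2)^{-(\alpha+\beta)/2}$. The normalizing constant diverges, so the tilted probability of $A\leq M$ tends to zero. The lower limit of the mean is thus at least $M^2$, for every $M$.
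\end{proof}

\section{The Range of Latent Shrinkage}
\label{sec:range}

In this section the denominator is Cauchy, so that $\ell'/\ell=2k-1$. The latent profiles then turn out to be logistic smoothings of functions with values in $[0,1]$, restricted only by propriety of the prior.

\begin{theorem}[All latent profiles]
\label{thm:profiles}
Let $\alpha=\beta=1$. A function $k$ is the latent profile of a spherically symmetric numerator if and only if
\begin{equation}
k(v)=\frac12\int_\R\eta(w)\sech^2(v-w)\,dw
\label{eq:profile}
\end{equation}
for some measurable $\eta:\R\to[0,1]$, and
\begin{equation}
\int_\R\exp\left[\int_0^v\{2k(u)-1\}\,du\right]dv<\infty.
\label{eq:proper}
\end{equation}
\end{theorem}

\begin{proof}
We use the exponential representation of \citet{AD}, in the form given by \citet[Theorems~6.2 and~6.10]{SSV}. A function $\Phi:(0,\infty)\to(0,\infty)$ can be written as
\begin{equation}
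\Phi(z)=c_0+c_1z+\int_{(0,\infty)}\frac z{z+y}\,\mu(dy),
\label{eq:cbf}
\end{equation}
with $c_0,c_1\geq0$ and a positive measure $\mu$ satisfying $\int(1+y)^{-1}\mu(dy)<\infty$, if and only if
\begin{equation}
\log\Phi(z)=c+\int_0^\infty\left(\frac y{1+y^2}-\frac1{z+y}\right)\xi(y)\,dy
\label{eq:exp}
\end{equation}
for some real $c$ and measurable $\xi$ with values in $[0,1]$.

Given a numerator, define $\Phi(e^{2v})=e^v\ell(v)$. Then $\Phi(z)=(2/\pi)E\{Az/(z+A^2)\}$ has the form \eqref{eq:cbf}, and $z\Phi'(z)/\Phi(z)=k(v)$ at $z=e^{2v}$. Differentiating \eqref{eq:exp} and substituting $y=e^{2w}$ gives \eqref{eq:profile} with $\eta(w)=\xi(e^{2w})$. Condition \eqref{eq:proper} says that $\ell$ is integrable.

Conversely, define $\Phi$ from $\eta$ by \eqref{eq:exp}, and put $\ell(v)=e^{-v}\Phi(e^{2v})$. Then $\ell'/\ell=2k-1$, so by \eqref{eq:proper} we can choose $c$ to make $\ell$ a probability density. Integrability forces $c_0=c_1=0$ in \eqref{eq:cbf}, whence
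$$
\ell(v)=\int\frac1{2\sqrt y}\sech(v-\log\sqrt y)\,\mu(dy).
$$
Since $\rho=\pi^{-1}\sech$, this is a probability mixture of translates of $\rho$. Take the mixing distribution as the law of $\log A$.
\end{proof}

\begin{corollary}[Attainable rates and limits]
\label{cor:rates}
Let $\alpha=\beta=1$.

(i) If $\zeta(r)\to0$ is positive and regularly varying with index in $(-2,0]$, then some spherical numerator density has $\klat(d)\sim\zeta(\norm d)$.

(ii) Numbers $0\leq k_-\leq k_+\leq1$ are the lower and upper limits of $\klat$ at infinity for some spherical numerator density if and only if $k_-\leq1/2$.
\end{corollary}

The choices of $\eta$ are given in Appendix~\ref{app:rates}. Effective shrinkage is much less flexible. By \eqref{eq:balance}, all limit points of $\norm d^2\keff(d)$ lie in $[p-1,p+1]$, so for $p\geq2$ no spherical numerator changes its order.

\section{A Learned Global Scale and Large-Signal Robustness}
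\label{sec:learned}

We return to \eqref{eq:model}--\eqref{eq:hierarchy}, with general $\alpha$ and $\beta$. Assume in this section that $X$ has a bounded density and that $\alpha\leq p$. The latter is the range in which the denominator produces a singularity at the origin \citep[Section~3]{KDV}. Let $\widehat\theta(d)$ be the posterior mean given $d=(d_1,\ldots,d_n)$, and let
$$
\mathcal R_{n,s}=\sup\left\{E_\theta\norm{\widehat\theta(D)-\theta}^2:
\ \theta_i\ne0\text{ for at most $s$ indices }i\right\}.
$$
Define
\begin{equation}
\bar\kappa=\lim_{L\to\infty}\ \sup_{v\geq0}\ \frac1L\int_v^{v+L}k(u)\,du,
\qquad
\gamma=(\alpha+\beta)\bar\kappa-\beta\in[-\beta,\alpha].
\label{eq:kbar}
\end{equation}
The limit exists by subadditivity. By Theorem~\ref{thm:balance}, it is unchanged if $k(u)$ is replaced by the value of $\klat$ at radius $e^u$. By \eqref{eq:slope},
\begin{equation}
\gamma=\lim_{L\to\infty}\frac1L\sup_{v\geq0}\log\frac{\ell(v+L)}{\ell(v)},
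\label{eq:gamma}
\end{equation}
so $\gamma$ is the upper Matuszewska index of $\ell\circ\log$ \citep[Section~2.1]{BGT}.

\begin{theorem}[Threshold for finite risk]
\label{thm:threshold}
Let $X$ have a bounded spherical density, let $\alpha\leq p$, and let $1\leq s\leq n$.

(i) If $(s-1)\gamma<1$, then $\mathcal R_{n,s}<\infty$. If $(n-1)\gamma<1$, there is moreover a constant $C$ such that $\norm{\widehat\theta_i(d)-d_i}\leq C/\br{d_i}$ for all $i$ and $d$.

(ii) Suppose that $(s-1)\gamma\geq1$ and
\begin{equation}
1+(n-s+1)\alpha>(s-1)\beta.
\label{eq:size}
\end{equation}
Then there are radii $r_j\to\infty$ such that, for every $M\geq1$,
\begin{equation}
\max_{i\geq s}\norm{\widehat\theta_i(d)}\longrightarrow0,\qquad j\to\infty,
\label{eq:collapse}
\end{equation}
uniformly over data with $r_j/M\leq\norm{d_i}\leq Mr_j$ for $i<s$ and $\norm{d_i}\leq M$ for $i\geq s$. Consequently $\mathcal R_{n,s}=\infty$.
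\end{theorem}

For part (i), the prior of $\Theta_i$ given the other observations is again ratio-generated, with the same denominator, so Lemma~\ref{lem:uniform} applies to it. For part (ii), each suitably placed large observation contributes a likelihood factor of order at least $\tau^{-\gamma}$ over a long range of small scales. The product of $s-1$ such factors is not integrable at zero, and the posterior of $\tau$ collapses there. Condition \eqref{eq:size} keeps it from escaping to large scales instead. The details are in Appendix~\ref{app:threshold}.

For a Cauchy denominator, with $s\geq2$ and $n\geq2s-2$, the theorem reads
\begin{equation}
\mathcal R_{n,s}<\infty
\quad\Longleftrightarrow\quad
\bar\kappa<\frac s{2(s-1)}.
\label{eq:cauchythreshold}
\end{equation}
In particular, the risk is bounded on the whole parameter space for every $n$ exactly when $\bar\kappa\leq1/2$.

\begin{remark}[The price of changing the effective rate]
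\label{rem:price}
Let $p=\alpha=\beta=1$. By \eqref{eq:balance}, $\liminf d^2\keff(d)=0$ if and only if $\limsup k(v)=1$. Representation \eqref{eq:profile} gives $1-k(v+t)\leq e^{2|t|}\{1-k(v)\}$, so this is equivalent to $\bar\kappa=1$. The bounded numerator densities that make effective shrinkage $o(d^{-2})$ along some sequence are thus precisely those with $\mathcal R_{2,2}=\infty$.
\end{remark}

Marginal maximum likelihood is more fragile, since no hyperprior resists the collapse.

\begin{proposition}[Marginal maximum likelihood]
\label{prop:ml}
Let $\widehat\tau$ be a measurable maximizer of the marginal likelihood over $[0,\bar\tau]$, where $\bar\tau\geq1$ is fixed, and let $2\leq s\leq n$. The posterior mean at scale $\widehat\tau$ has bounded risk over $s$-sparse means if and only if
\begin{equation}
\sup_{v,L\geq0}\int_v^{v+L}\left\{k(u)-\frac\beta{\alpha+\beta}\right\}du<\infty.
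\label{eq:mlcondition}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:ml}. It shows that a single large observation can cause collapse whenever \eqref{eq:mlcondition} fails, and in particular whenever $\gamma>0$.

\section{Representative Numerators and the Cauchy Boundary}
\label{sec:examples}

Table~\ref{tab:examples} lists several numerators with a Cauchy denominator. The Student rows follow by substituting $A=rx$ in \eqref{eq:kformula}, and the Cauchy row is from \citet{KDV}. The next theorem provides the last row and identifies the tail bounds that exclude it.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Numerator & $\klat(d)$ & $\norm d^2\keff(d)$ & $\mathcal R_{n,s}$, $2\leq s\leq n$\\
\midrule
Normal & $\asymp\norm d^{-2}$ & $\to p+1$ & finite\\
$t_\nu$, $1<\nu<3$ & $\asymp\norm d^{1-\nu}$ & $\to p+1$ & finite\\
Cauchy & $\sim1/\log\norm d^2$ & $\to p+1$ & finite\\
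$t_\nu$, $0<\nu<1$ & $\to(1-\nu)/2$ & $\to p+\nu$ & finite\\
Theorem~\ref{thm:boundary}(ii), $\gamma_0=1$ & upper limit $1$ & lower limit $p-1$ & infinite\\
\bottomrule
\end{tabular}
\caption{Spherical numerators with a Cauchy denominator. The middle columns refer to a fixed scale and $\norm d\to\infty$; the last refers to the hierarchy \eqref{eq:hierarchy}.}
\label{tab:examples}
\end{table}

\begin{theorem}[The boundary for numerator tails]
\label{thm:boundary}
Let $\alpha\leq p$, let $Z\sim N_p(0,I_p)$, and let $\pi_Z$ be the density of $Z/Y$.

(i) If $P(\norm X>x)=O(x^{-\beta})$, then $k(v)\to0$ as $v\to\infty$. Hence $\gamma=-\beta$ and \eqref{eq:mlcondition} holds.

(ii) Let $\psi$ be any positive function tending to infinity, and let $0<\gamma_0\leq\alpha$. There is a numerator $X=BZ$, with $B\geq1$ independent of $Z$, for which $\gamma=\gamma_0$ and $\pi\geq\pi_Z/2$ everywhere, while for all large $x$ and $\norm\theta$,
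\begin{equation}
P(\norm X>x)\leq\psi(x)x^{-\beta},
\qquad
\pi(\theta)\leq\psi(\norm\theta)\pi_Z(\theta).
\label{eq:sandwich}
\end{equation}
\end{theorem}

The construction, in Appendix~\ref{app:boundary}, adds to the normal numerator a sequence of rare components at widely separated scales. An observation somewhat below one of these scales is best explained by an even larger numerator that has been contracted. Because $B\geq1$, the numerator density is bounded, smooth, positive and radially decreasing.

\begin{example}[Between the horseshoe and Cauchy/Cauchy]
Take $p=\alpha=\beta=\gamma_0=1$ and $\psi(x)=\log\log x$ for large $x$. The prior is a normal scale mixture, is unbounded at zero, and has $\kappa_Y\sim{\rm Beta}(1/2,1/2)$. For large $|\theta|$,
$$
c\,\theta^{-2}\leq\pi(\theta)\leq C\,\theta^{-2}\log\log|\theta|.
$$
Its tail thus lies between the horseshoe order $\theta^{-2}$ and the Cauchy/Cauchy order $\theta^{-2}\log|\theta|$. Both of those priors have bounded risk in \eqref{eq:hierarchy} for every $n$, and the new prior has bounded risk at every fixed scale. Nevertheless, for every $n\geq2$ and all fixed $d_2,\ldots,d_n$, however large,
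$$
\widehat\theta_i(r_j,d_2,\ldots,d_n)\longrightarrow0,\qquad i=2,\ldots,n,
$$
and $\mathcal R_{n,2}=\infty$.
\end{example}

Since $\gamma\leq\alpha$ always and equality is attained, the worst case over numerators is governed by the origin index.

\begin{corollary}[The role of the origin index]
Let $\alpha\leq p$ and $1\leq s\leq n$, and assume \eqref{eq:size}. Then $\mathcal R_{n,s}$ is finite for every bounded spherical numerator density if and only if $(s-1)\alpha<1$.
\end{corollary}

\section{Discussion and Conclusions}
\label{sec:discussion}

For denominators with Beta geometry, fixed-scale robustness extends to all spherical numerators. With a learned scale it extends only as far as the latent profile permits. The latent factor of \citet{KDV} therefore has a direct role in estimation: up to an affine change it is the score for the global scale, and its long-run averages determine how many large observations the hierarchy can tolerate.

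The failures require irregular tails, because a regularly varying prior has $\gamma\leq0$ in Theorem~\ref{thm:threshold}. They also require very large observations. Indeed, \eqref{eq:logQ} and \eqref{eq:Qi} below, with $J$ empty, bound the squared correction in \eqref{eq:hierarchy} by $C\log(2+\norm d)$. Restricting $\tau$ to a compact subinterval of $(0,\infty)$ keeps $Q$ bounded and prevents collapse. The wavelet rule of \citet{KDV} uses such a restriction, and Proposition~\ref{prop:ml} says exactly when its lower cutoff can be dropped without losing bounded risk, for known variance.

We have not determined the threshold when \eqref{eq:size} fails, and Theorem~\ref{thm:profiles} is proved only for the Cauchy denominator. Nonspherical numerators and unknown variance are not treated.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

Throughout, $b=p+\alpha+\beta+2$, and $c,C$ are positive constants that may change between lines.

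\subsection{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}

\begin{proof}
By symmetry,
$$
a(d)=\phi(d)\int_{\norm\theta\leq1}\cosh(d^\top\theta)e^{-\norm\theta^2/2}\pi(\theta)\,d\theta,
$$
which gives the bounds on $a$.

Put $r=\br d$ and $u=\theta-d$, and let $h(r)$ be the value of $\pi$ at radius $r$. If $\norm\theta>1$, then $\norm\theta$ and $r$ are both at least one and differ by at most $\norm u$. Hence \eqref{eq:slope} gives
\begin{equation}
(1+\norm u)^{-b}\leq\pi(\theta)/h(r)\leq(1+\norm u)^b.
\label{eq:ratio}
\end{equation}
The set $\{u:\norm{d+u}>1\}$ contains a half-space at distance one from the origin. Integrating \eqref{eq:ratio} against $\phi(u)$ therefore yields $g(d)\asymp h(r)$, which completes \eqref{eq:ag}. It also shows that, given $D=d$ and $\norm\Theta>1$, the density of $\Theta-d$ is at most
\begin{equation}
C(1+\norm u)^b\phi(u).
\label{eq:slab}
\end{equation}
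Since $h(r)\geq c\,\ell(0)r^{-b}$, we obtain $\epsilon\leq a/g\leq CQe^{-\norm d^2/4}$.

Now let $r\geq2$. By \eqref{eq:slope},
$$
\nabla\log\pi(\theta)=-\{p+\beta-(\alpha+\beta)k(\log\norm\theta)\}\theta/\norm\theta^2.
$$
On $\norm u\leq r/2$ this vector is $O(r^{-1})$ and its derivative is $O(r^{-2})$. On that ball, therefore,
$$
\pi(d+u)/\pi(d)=1+u^\top\nabla\log\pi(d)+O(\norm u^2/r^2).
$$
Integrate against $\phi(u)$ and against $u\phi(u)$. By \eqref{eq:ratio}, the region $\norm u>r/2$, $\norm{d+u}>1$ contributes $O(r^{-2})$ to each integral. Thus $g(d)=\pi(d)\{1+O(r^{-2})\}$ and
$$
E(\Theta-d\mid D=d,\norm\Theta>1)=\nabla\log\pi(d)+O(r^{-2}).
$$
The complementary event has posterior probability $\epsilon(d)$, and on it $\norm{\Theta-d}\leq r+1$. This proves \eqref{eq:expansion}, and with it the first bound in \eqref{eq:correction} for $r\geq2$. For $r<2$ that bound follows from \eqref{eq:slab}.
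\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
\label{app:rates}

\begin{proof}
In each case we obtain a numerator from Theorem~\ref{thm:profiles}. To give it a density, we then multiply it by an independent $U\sim{\rm Unif}(1,2)$. This convolves both $\ell$ and $k\ell$ with the law of $\log U$. By Theorem~\ref{thm:balance}, it suffices to examine the resulting profile.

(i) Let $-\lambda$ be the index of $\zeta$. Given $c_*>0$, take $\eta(w)=1$ for $w\leq w_0$ and $\eta(w)=c_*\zeta(e^w)$ for $w>w_0$, with $w_0$ large. Then $k(-\infty)=1$ and $k(\infty)=0$, so \eqref{eq:proper} holds. The range $w\leq w_0$ contributes $O(e^{-2v})$ to \eqref{eq:profile}. Since $\lambda<2$, Potter's bounds \citep[Theorem~1.5.6]{BGT} and dominated convergence give
$$
k(v)\sim\frac{c_*}2\,\zeta(e^v)\int_\R e^{\lambda u}\sech^2u\,du.
$$
As functions of $e^v$, $\ell$ and $k\ell$ are regularly varying with indices $-1$ and $-1-\lambda$. Multiplication by $U$ therefore multiplies the profile asymptotically by $EU^{1+\lambda}/EU$. Choose $c_*$ to make the overall constant one.

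(ii) If $k_->1/2$, then $\ell$ is eventually increasing, which is impossible. If $k_-\leq1/2$, take $\eta=1$ on $(-\infty,1]$, $\eta=k_+$ on the intervals $[2^j,2^j+j]$, $j\geq1$, and $\eta(w)=k_-(1-w^{-1/2})$ elsewhere. Then $k(-\infty)=1$ and, as $v\to\infty$,
$$
\int_0^v(2k-1)=\int_0^v(2\eta-1)+O(1)\leq-2\sqrt v+O(\log^2v),
$$
so \eqref{eq:proper} holds. The lower and upper limits of $k$ are $k_-$ and $k_+$, and each is approached uniformly on intervals of diverging length. After multiplication by $U$, the profile at $v$ is a weighted average of $k$ over $[v-\log2,v]$, so it has the same two limits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\begin{proof}
Constants may now depend on the numerator and on $n$. The variable $T=-\log\tau$ has density proportional to $\sech t\asymp e^{-|t|}$. Given $T=t$, each $\Theta_i$ has a ratio-generated prior with $\ell$ replaced by $\ell(t+\cdot)$ and $G(0)$ by $G(t)$. Let $m_t$ and $\delta_t$ be its marginal density and posterior mean, and put $\Lambda_t(x)=m_t(x)/m_0(x)$ for $x\in\R^p$.

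\emph{Step 1: one observation.} The ratio of the prior densities at scales $e^{-t}$ and $1$ is $\ell(t+\log\norm\theta)/\ell(\log\norm\theta)$. By \eqref{eq:slope},
\begin{equation}
e^{-\beta t}\leq\Lambda_t(x)\leq e^{\alpha t}\quad(t\geq0),
\qquad
\Lambda_t(x)\leq e^{\beta|t|}\quad(t\leq0).
\label{eq:L1}
\end{equation}
Put $v=\log\br x$. By \eqref{eq:ag}, $m_0(x)\asymp\br x^{-p}\ell(v)\geq c\br x^{-b}$. Applying \eqref{eq:ag} at scale $e^{-t}$, and using $m_t\leq\phi(0)$ for the last inequality, we get
\begin{equation}
c\,\frac{\ell(v+t)}{\ell(v)}\leq\Lambda_t(x)
\leq C\left\{G(t)+\frac{\ell(v+t)}{\ell(v)}\right\},
\qquad
\Lambda_t(x)\leq C\br x^b.
\label{eq:L2}
\end{equation}
Also $\ell(t)\leq\alpha G(t)$ by \eqref{eq:slope}. With the lower bound on $a$ in \eqref{eq:ag}, this gives
\begin{equation}
\Lambda_t(x)\asymp G(t),\qquad t\in\R,\quad\norm x\leq M,
\label{eq:L3}
\end{equation}
with constants depending on $M$.

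For $\norm x\leq M$, \eqref{eq:logQ} bounds $\delta_t(x)$ uniformly in $t$. Moreover,
\begin{equation}
\sup_{\norm x\leq M}\norm{\delta_t(x)}\longrightarrow0,\qquad t\to\infty.
\label{eq:zero}
\end{equation}
Indeed, $m_t(x)\geq c$ for $t\geq0$ by \eqref{eq:L3}, and $E\{\norm{e^{-t}\Theta}\sup_{\norm x\leq M}\phi(x-e^{-t}\Theta)\}\to0$ by bounded convergence.

\emph{Step 2: large scales.} We claim that
\begin{equation}
G(t)\leq C\ell(t),\qquad G(t)\leq C(1+|t|)e^{\alpha t},\qquad t\leq0.
\label{eq:left}
\end{equation}
Since $X$ has a bounded density and $\alpha\leq p$, we have $P(A\leq y)\leq Cy^\alpha$ for all $y>0$. By \eqref{eq:rho}, $P(W\leq w)\leq C\rho(w)$ for $w\leq0$. Thus
$$
G(t)=P(W\leq t-\log A)\leq P(A\leq e^t)+C\ell(t),
$$
and the first bound follows from $\ell(t)\geq\ell(0)e^{\alpha t}$. For the second,
$$
G(t)\leq CE\min\{1,(e^t/A)^\alpha\}
\leq C\int_0^1\min(1,Ce^{\alpha t}/y)\,dy
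\leq C(1+|t|)e^{\alpha t}.
$$

\emph{Step 3: proof of (i).} Fix $i$. Given the observations other than $d_i$, the variables $T$, $X_i$ and $Y_i$ are independent, and $T$ has density proportional to
$$
V_i(t)=\sech t\prod_{j\ne i}\Lambda_t(d_j).
$$
Hence $\widehat\theta_i(d)$ is the posterior mean for the single observation $d_i$ under a ratio-generated prior with numerator $e^{-T}X_i$ and denominator $Y_i$. Lemma~\ref{lem:uniform} applies to it, with
$$
Q_i=1+\frac{\int G(t)V_i(t)\,dt}{\int\ell(t)V_i(t)\,dt}.
$$
By \eqref{eq:left}, the range $t\leq0$ of the upper integral contributes at most $C$ to this ratio. By \eqref{eq:L1}, the lower integral is at least $\int_0^1\ell V_i\geq c$. Therefore $Q_i\leq C+C\int_0^\infty V_i$.

Let $J$ be a set of indices other than $i$ with $|J|\gamma<1$. Choose $\gamma_1>\max(\gamma,0)$ with $|J|\gamma_1<1$. By \eqref{eq:gamma}, \eqref{eq:slope} and \eqref{eq:L2}, $\Lambda_t(x)\leq Ce^{\gamma_1t}$ for all $x$ and $t\geq0$. Use this for the indices in $J$, and the last bound of \eqref{eq:L2} for the others. Since $e^{(|J|\gamma_1-1)t}$ is integrable on $(0,\infty)$,
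\begin{equation}
Q_i\leq C\prod_{j\notin J\cup\{i\}}\br{d_j}^b.
\label{eq:Qi}
\end{equation}

If $(n-1)\gamma<1$, take $J$ to contain all indices other than $i$. Then $Q_i\leq C$, and \eqref{eq:correction} gives $\norm{\widehat\theta_i(d)-d_i}\leq C/\br{d_i}$.

Suppose only that $(s-1)\gamma<1$, and let $\theta$ vanish outside a set $S$ of size $s$. For $i\in S$, take $J=S\setminus\{i\}$. Then \eqref{eq:logQ} and \eqref{eq:Qi} give
$$
\norm{\widehat\theta_i(D)-D_i}^2\leq C\Big(1+\sum_{j\notin S}\log\br{D_j}\Big).
$$
For $i\notin S$, \eqref{eq:logQ} gives the bound $C\br{D_i}^2$. Both bounds involve only standard normal observations, so their expectations are finite and do not depend on $\theta$. Hence $\mathcal R_{n,s}<\infty$.

\emph{Step 4: choice of the radii.} Assume the hypotheses of (ii), so that $\gamma>0$. We use a rising-sun argument, which also covers the equality $(s-1)\gamma=1$. For $j\geq1$, the function
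$$
F_j(v)=\log\ell(v)-(\gamma-1/j)v
$$
is Lipschitz with constant $K=2(\alpha+\beta)+1$. By \eqref{eq:gamma}, $\sup_{v\geq0}\{F_j(v+L)-F_j(v)\}\to\infty$ as $L\to\infty$. Choose a compact interval in $[0,\infty)$ across which $F_j$ increases by more than $Kj$, and let $v_j$ minimize $F_j$ on it. Then $v_j$ is at distance greater than $j$ from the right endpoint. Consequently
\begin{equation}
\ell(v_j+t)\geq e^{\gamma t-1}\ell(v_j),\qquad0\leq t\leq j.
\label{eq:rise}
\end{equation}
As $\ell$ is bounded, $\ell(v_j)\to0$, and so $v_j\to\infty$. Put $r_j=e^{v_j}$.

\emph{Step 5: collapse.} Let $d$ be as in (ii). Constants may depend on $M$, but not on $j$ or $d$. The posterior density of $T$ is proportional to
$$
V(t)=\sech t\prod_{i=1}^n\Lambda_t(d_i).
$$
For $i<s$ we have $|\log\br{d_i}-v_j|\leq\log M$, so \eqref{eq:slope}, \eqref{eq:L2} and \eqref{eq:rise} give $\Lambda_t(d_i)\geq ce^{\gamma t}$ on $[0,j]$. For $i\geq s$, \eqref{eq:L3} gives $\Lambda_t(d_i)\geq c$ there. Hence
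$$
\int_0^jV(t)\,dt\geq c\int_0^je^{\{(s-1)\gamma-1\}t}\,dt\geq cj.
$$
For $t\leq0$, \eqref{eq:L1}, \eqref{eq:L3} and \eqref{eq:left} give
$$
V(t)\leq C(1+|t|)^n\exp\big[\{1+(n-s+1)\alpha-(s-1)\beta\}t\big],
$$
which is integrable by \eqref{eq:size}. For $t\geq0$, \eqref{eq:L1} gives $V(t)\leq e^{n\alpha t}$. Thus $P(T\leq t_0\mid d)=O(1/j)$ for each fixed $t_0$. Since $\widehat\theta_i(d)=E\{\delta_T(d_i)\mid d\}$, boundedness of $\delta_t(d_i)$ and \eqref{eq:zero} prove \eqref{eq:collapse}.

Finally, take $\norm{\theta_i}=r_j$ for $i<s$, let $\theta_s$ be any fixed vector, and let the other means be zero. For each fixed realization of the noise, the data satisfy the conditions of (ii) for some $M$ and all large $j$. Therefore $\widehat\theta_s(D)\to0$, and Fatou's lemma gives $\mathcal R_{n,s}\geq\norm{\theta_s}^2$. As $\theta_s$ is arbitrary, $\mathcal R_{n,s}=\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ml}}
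\label{app:ml}

\begin{proof}
We keep the notation of Appendix~\ref{app:threshold}, with $m_\infty=\phi$ and $\delta_\infty=0$, and put $\widehat t=-\log\widehat\tau$. By \eqref{eq:slope}, condition \eqref{eq:mlcondition} says that $\ell(v+t)/\ell(v)$ is bounded over $v,t\geq0$.

Suppose that it holds. By \eqref{eq:L1} and \eqref{eq:L2}, $\Lambda_t(x)\leq C$ for all $x$ and all $t\in[-\log\bar\tau,\infty]$. Comparison with $t=0$ gives $\prod_i\Lambda_{\widehat t}(d_i)\geq1$. Each factor is therefore bounded below, and $m_{\widehat t}(d_i)\geq c\br{d_i}^{-b}$. If $\widehat t=\infty$, this bounds $d_i$ itself. Otherwise \eqref{eq:ag} gives $\epsilon(d_i)\leq Ce^{-\norm{d_i}^2/4}$ at scale $\widehat\tau$, and \eqref{eq:correction} applies. In both cases $\norm{\delta_{\widehat t}(d_i)-d_i}\leq C$, so the risk is bounded.

Suppose instead that $\ell(v_j+t_j)/\ell(v_j)\to\infty$ for some $v_j,t_j\geq0$. Then $v_j\to\infty$, because $\ell$ is bounded, continuous and positive. Take $\norm{\theta_1}=e^{v_j}$, let $\theta_2$ be fixed, and let the other means be zero. Fix a realization of the noise. By \eqref{eq:slope}, \eqref{eq:L2} and \eqref{eq:L3}, $\prod_i\Lambda_{t_j}(D_i)\to\infty$. By \eqref{eq:L1}, the product $\prod_i\Lambda_t(D_i)$ stays bounded on each compact set of $t$. Hence $\widehat t\to\infty$, and $\delta_{\widehat t}(D_2)\to0$ by \eqref{eq:zero}. By Fatou's lemma the supremum of the risk is at least $\norm{\theta_2}^2$, which is arbitrary.
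\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}
\label{app:boundary}

\begin{proof}
(i) The denominator of \eqref{eq:kformula} increases to $EA^\beta\in(0,\infty]$. Its numerator is at most
$$
r^{-2}E\min(A,r)^{\beta+2}
=(\beta+2)r^{-2}\int_0^rx^{\beta+1}P(A>x)\,dx=O(1).
$$
This settles the case $EA^\beta=\infty$. If $EA^\beta<\infty$, then $P(A>x)=o(x^{-\beta})$, and the same expression is $o(1)$.

(ii) \emph{Construction.} Choose $1\leq w_1<w_2<\cdots$ inductively, so large that, with $q_j=j!\,e^{-\beta w_j}$,
$$
j!\,e^{-\beta w_j/2}\leq2^{-j},\qquad
q_{j+1}\leq\frac{q_j}{j+1},\qquad
\psi(x)\geq(2^jj!)^2\ \text{ for all }x\geq e^{w_j/2}.
$$
Then $\sum_jq_j\leq1$ and $\sum_{i>j}q_i\leq q_j/j$. Separating the terms with $x\leq e^{w_j/2}$ from the others gives
\begin{equation}
\sum_{j\geq1}\min(q_jx^\beta,\,j!)\leq1+\sqrt{\psi(x)}.
\label{eq:sum}
\end{equation}
Let $\mu_j$ be the measure with density $q_j\gamma_0e^{\gamma_0(w-w_j)}$ on $(0,w_j)$. Its mass is at most $q_j$, and $\int e^{\beta w}\mu_j(dw)\leq j!$. Add a unit mass at zero to $\sum_j\mu_j$, and let $H\in[1,2]$ be the total mass. Give $\log B$ the normalized law.

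Let $\ell_Z$ be the density of $\log\norm{Z/Y}$, and put $\ell_j=\ell_Z*\mu_j$. For $X=BZ$,
$$
H\ell=\ell_Z+\sum_{j\geq1}\ell_j,
$$
so that $\pi\geq\pi_Z/2$.

\emph{Tails.} By \eqref{eq:rho} and $E\norm Z^\beta<\infty$, we have $\ell_Z(v)\leq C\min(1,e^{-\beta v})$. Therefore
\begin{equation}
\ell_j(v)\leq C\min(q_j,\,j!\,e^{-\beta v}).
\label{eq:lj}
\end{equation}
By \eqref{eq:slope}, $\ell_Z(v)\geq ce^{-\beta v}$ for $v\geq0$. Thus \eqref{eq:sum} bounds $\ell(\log x)/\ell_Z(\log x)$ by $C\{1+\sqrt{\psi(x)}\}$ for $x\geq1$. Since $P(\norm Z>y)\leq C\min(1,y^{-\beta})$, the same bound holds for $x^\beta P(\norm X>x)$. It is eventually smaller than $\psi(x)$, which proves \eqref{eq:sandwich}.

\emph{The bound $\gamma\leq\gamma_0$.} Integration by parts gives
$$
\ell_j'(v)=\gamma_0\ell_j(v)+\gamma_0q_j\{e^{-\gamma_0w_j}\ell_Z(v)-\ell_Z(v-w_j)\}
\leq\gamma_0\{\ell_j(v)+q_j\ell_Z(v)\}.
$$
Because $|\ell_j'|\leq Cq_j$, we may sum over $j$, and obtain $H\ell'\leq\ell_Z'+\gamma_0H\ell$. By part (i) and \eqref{eq:slope}, $\ell_Z'$ is eventually negative. Hence $\ell'/\ell\leq\gamma_0$ eventually, and $\gamma\leq\gamma_0$.

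\emph{The bound $\gamma\geq\gamma_0$.} Fix $0<\gamma_1<\gamma_0$ and $L>0$. Integrating over $w\in(w_j-1,w_j)$ shows that $H\ell(w_j)\geq\ell_j(w_j)\geq cq_j$. By \eqref{eq:lj}, the terms of $H\ell(w_j-L)$ other than $\ell_j$ total at most
$$
Ce^{-\beta(w_j-L)}\Big(1+\sum_{1\leq i<j}i!\Big)+C\sum_{i>j}q_i=o(q_j),
\qquad j\to\infty.
$$
The remaining term satisfies
$$
\ell_j(w_j-L)\leq q_j\gamma_0\int_\R e^{\gamma_1u}\ell_Z(-L-u)\,du
=q_j\gamma_0e^{-\gamma_1L}\,E\norm Z^{-\gamma_1}\,E|Y|^{\gamma_1}.
$$
Both moments are finite, since $\gamma_1<\alpha\leq p$. Letting $j\to\infty$ gives
$$
\sup_{v\geq0}\frac{\ell(v+L)}{\ell(v)}\geq ce^{\gamma_1L},
$$
with $c$ independent of $L$. By \eqref{eq:gamma}, $\gamma\geq\gamma_1$. Letting $\gamma_1\uparrow\gamma_0$ completes the proof.
\end{proof}

\end{document}
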